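# The Dimension of the Set of Centers in Soft Center-Based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soft center-based clustering methods replace the minimum in the k-means objective by a convex nonlinear mean. We ask how many dimensions their centers can occupy, and show that the answer is determined by the asymptotic function of the mean. This function is always a power mean, of some order $p\in[-\infty,1)$. Let $p$ be finite and put $q=2(1-p)$. If the data are spread over more than $q$ dimensions, then all centers of every stationary point lie on one Lipschitz surface of dimension $\lceil q\rceil-1$. The Lipschitz constant is independent of the number of centers, the ambient dimension and the smoothing parameter. The dimension is optimal, even for global minimizers. Thus k-harmonic means is confined to three dimensions, and geometric-mean clustering to a curve of bounded length. For fuzzy k-means with fuzzifier $\beta$ on $m$ sample points, the confinement persists when $k\ll m^{2/(\beta+1)}$ and fails when $k\gg m^{2/(\beta+1)}$.

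**Keywords:** clustering, fuzzy k-means, k-harmonic means, nonlinear means, asymptotic functions, stationary points, Riesz potentials

## 1. Introduction

A center-based method summarizes data by $k$ points. For hard k-means the summary becomes faithful as $k$ grows, since the optimal centers spread over the whole support of the data (Graf and Luschgy, 2000). Soft methods, such as fuzzy k-means (Bezdek, 1981), deterministic annealing (Rose et al., 1990) and k-harmonic means (Zhang et al., 1999), minimize a smoothed objective instead.

Teboulle (2007) derived these methods from one class $\mathcal H$ of convex nonlinear means $G_h$ and one iteration, the smooth k-means algorithm (SKM). He also attached to each $h$ an asymptotic nonlinear mean $G_h^\infty$, and located it between the arithmetic mean and the maximum. This paper shows that $G_h^\infty$ determines how many dimensions the centers can occupy.

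### 1.1 Motivation

Soft methods are known to degenerate in high dimension. Winkler et al. (2011) studied the drift of fuzzy centers to the mean of the data, and Tiwari and Rathore (2026) report both collapse and partial merging in large experiments. Power k-means (Xu and Lange, 2019) was motivated in part by the weakness of k-harmonic means in high dimension.

The closest theorem we know is due to Yu et al. (2004). They decide the stability of one configuration of fuzzy k-means, the one with every center at the data mean, through the largest eigenvalue of a matrix of trace one. Their test does not describe where the centers go once they separate. Our starting point is that the same trace computation applies at every point of space, for every configuration and every $h\in\mathcal H$.

That computation is also familiar in potential theory, where Riesz kernels are superharmonic on all planes of sufficiently high dimension (Harvey and Lawson, 2013). Kryvonos and Matzke (2027) use this fact to confine Riesz equilibrium measures on a polytope to low-dimensional faces. Their bound involves the same integer as ours, and its attainment is conjectural in general. In clustering there are no faces to supply the low-dimensional set, so it has to be constructed and controlled uniformly in $k$.

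### 1.2 Main Contributions

Each $h\in\mathcal H$ has an index $q\in(0,\infty]$, and $G_h^\infty$ is the power mean of order $1-q/2$. For finite $q$, put $j=\lceil q\rceil-1$. We prove three results which, to our knowledge, are new.

(a) For data spread over more than $q$ dimensions, the centers of every stationary point lie on a $j$-dimensional surface of bounded size. At each iteration of SKM, every center is within a constant times its own step length of such a surface (Theorem 8).

(b) The integer $j$ is optimal for every $h$. For a suitable bounded density, the optimal centers become uniformly distributed on a $j$-dimensional disc as $k\to\infty$ and the smoothing vanishes. If $q=\infty$, they fill the support of the data (Theorem 11).

(c) For fuzzy k-means on $m$ sample points, the confinement of all stationary points has a threshold at $k\asymp m^{2/(\beta+1)}$ (Theorem 14).

Section 2 states the problem and Section 3 introduces the index. Sections 4, 5 and 6 prove (a), (b) and (c). Section 7 specializes the results to known algorithms.

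**Notations.** $B(x,r)$ is the closed Euclidean ball, and $B=B(0,1/2)\subset\mathbb R^n$ has diameter one. A configuration is written $\mathbf x=(x^1,\dots,x^k)$. A *$(j,C)$-surface* is the image of $[0,1]^j$ under a $C$-Lipschitz map; for $j=0$ it is a point. Such a surface is covered by $O(\varepsilon^{-j})$ balls of radius $\varepsilon$, with a constant depending only on $j$ and $C$.

## 2. The Smoothed Clustering Problem

We recall the framework of Teboulle (2007) for the squared Euclidean distance. The data are a probability measure $\nu$ on $B$. Any bounded data set can be brought to this form by translation and scaling.

### 2.1 Nonlinear Means and the SKM Algorithm

The class $\mathcal H$ consists of the functions $h\in C^3(-\infty,0)$ such that $h'>0$, $h''>0$ and $h'/h''$ is concave. For positive weights $\pi_l$ summing to one, let
$$G_h(z)=h^{-1}\Big(\sum_{l=1}^k\pi_lh(z_l)\Big),\qquad G_h^\infty(z)=\lim_{s\downarrow0}sG_h(z/s).$$
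We extend $G_h$ to $z\le0$ by continuity. For $s>0$, define the soft distance $M(a)\ge0$ and the objective by
$$M(a)^2=-sG_h\Big(-\frac{\|x^1-a\|^2}{s},\dots,-\frac{\|x^k-a\|^2}{s}\Big),\qquad F_s(\mathbf x)=\int M(a)^2\,d\nu(a).$$
Set
$$\psi_s(r)=\frac{h'(-r^2/s)}{h'(-1/s)},\qquad \Phi_s(r)=\int_r^1t\,\psi_s(t)\,dt .$$
Since $\Phi_s(r)$ is an affine function of $h(-r^2/s)$,
$$\Phi_s(M(a))=\sum_l\pi_l\Phi_s(\|x^l-a\|).\tag{1}$$
With $\psi=\psi_s$ and $w(a)=1/\psi_s(M(a))$, define
$$W(x)=\int w(a)\psi(\|x-a\|)(x-a)\,d\nu(a),\qquad b(x)=\int w(a)\psi(\|x-a\|)\,d\nu(a).\tag{2}$$
Differentiating (1) gives
$$\nabla_lF_s(\mathbf x)=2\pi_lW(x^l).\tag{3}$$
SKM moves $x^l$ to $T(x^l)$, where $T(x)=x-W(x)/b(x)$ is a weighted average of the data. The field $W$ depends on $\mathbf x$ but not on $l$. Thus *all centers of a stationary point are zeros of a single vector field*.

### 2.2 Diffuse Data

Some hypothesis on the data is needed, because $k$ data points can be matched by $k$ centers wherever they lie.

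**Definition 1** *Let $A\ge1$, $D>0$ and $r_0\ge0$. The measure $\nu$ is $(A,D,r_0)$-diffuse if $\nu(B(x,r))\le Ar^D$ for all $x$ and all $r\ge r_0$. When $r_0=0$ we call it $(A,D)$-diffuse.*

**Example 1** A bounded density on $B$ is diffuse with $D=n$. Arbitrary data perturbed by independent uniform noise on a $D$-dimensional ball of radius $\rho$ are $(\rho^{-D},D)$-diffuse, whatever the value of $n$. Finite samples require $r_0>0$ and are treated in Section 6.

Write $[z]=\max\{\|z\|,r_0\}$. For $(A,D,r_0)$-diffuse data and $0<\theta<D$, integration of the distribution function gives
$$\sup_x\int[x-a]^{-\theta}\,d\nu(a)\le K_\theta:=1+\frac{A\theta}{D-\theta}.\tag{4}$$

## 3. The Index of a Convex Nonlinear Mean

For $h\in\mathcal H$, the function $\tau(t)=h'(-t)/h''(-t)$ is positive and concave on $(0,\infty)$. Hence both $\tau(t)$ and $t/\tau(t)$ are nondecreasing.

**Definition 2** *The index of $h$ is $q=\lim_{t\to\infty}2t/\tau(t)\in(0,\infty]$. When $q<\infty$, we write $j=\lceil q\rceil-1$.*

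**Lemma 3** *Let $\kappa_s(r)=-r\psi_s'(r)/\psi_s(r)$.*

*(i) We have $0\le\kappa_s\le q$ and $0\le r\kappa_s'\le2\kappa_s$, and $\kappa_s(r)\uparrow q$ as $s\downarrow0$. If $q<\infty$, then $1\le\psi_s(r)\le r^{-q}$ on $(0,1]$.*

*(ii) If $a$ is not a center, then $\psi_s(M(a))\le\sum_l\pi_l\psi_s(\|x^l-a\|)$.*

**Proof.** (i) With $t=r^2/s$, we have $\kappa_s(r)=2t/\tau(t)$ and $r\kappa_s'/\kappa_s=2(1-t\tau'/\tau)\in[0,2]$. The bounds on $\psi_s$ follow by integration from $\psi_s(1)=1$.

(ii) The derivative of $h'\circ h^{-1}$ at $h(z)$ is $1/\tau(-z)$, which is nondecreasing in $z$. So $h'\circ h^{-1}$ is convex, and Jensen's inequality applies. ■

The next statement is the counterpart at infinity of a homogenization theorem of Páles and Pasteczka (2018, Theorem 3.2).

**Proposition 4** *Let $p=1-q/2$. For $t\in(0,\infty)^k$,*
$$-G_h^\infty(-t)=\Big(\sum_l\pi_lt_l^{\,p}\Big)^{1/p},$$
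*read as the geometric mean if $q=2$ and as $\min_lt_l$ if $q=\infty$.*

**Proof.** Put $r_l=\sqrt{t_l}$ and use (1) with these distances. If $q<\infty$, Lemma 3 gives $\psi_s(r)\to r^{-q}$ locally uniformly. Hence
$$\Phi_s(r)\to\Phi_0(r):=\int_r^1u^{1-q}\,du .$$
All these functions are strictly decreasing, so
$$\Phi_s(r_s)\to\Phi_0(r)\quad\text{implies}\quad r_s\to r.\tag{5}$$
The function $\Phi_0$ is affine in $r^{2p}$, or in $\log r$ when $p=0$, and the claim follows.

If $q=\infty$, let $r_1=\min_lr_l<u<v$ and $R=\max\{v,r_1,\dots,r_k\}$. Lemma 3 gives $\psi_s(v)/\psi_s(u)\to0$. For small $s$ we therefore have
$$\sum_l\pi_l\Phi_s(r_l)-\Phi_s(v)\ge\tfrac12\pi_1(u^2-r_1^2)\psi_s(u)-\tfrac12R^2\psi_s(v)>0 .$$
The soft distance then lies in $[r_1,v)$, and $v>r_1$ was arbitrary. ■

## 4. The Dimension Bound

Throughout this section $q<\infty$. We first explain the mechanism by a local statement, and then make it global.

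### 4.1 Motivation

Let $\psi=\psi_s$, $\kappa=\kappa_s$ and $g(z)=\psi(\|z\|)z$. Write $r=\|z\|$ and $u=z/r$. Direct differentiation, with $\kappa\le q$ and $|r\kappa'|\le2\kappa$, gives
$$g'(z)=\psi(r)\big(I-\kappa(r)uu^T\big),\qquad\|g''(z)\|\le(q+4)\,\frac{\kappa(r)\psi(r)}{r}.\tag{6}$$
The Jacobian of $W$ is the symmetric matrix
$$H(x)=\int w(a)\,g'(x-a)\,d\nu(a).\tag{7}$$
By (6), the matrix $b(x)I-H(x)$ is positive semidefinite with trace at most $qb(x)$. So $H(x)$ can degenerate in at most $q$ directions. This has a consequence for every finite data set.

**Proposition 5** *Let $\nu$ have finite support, and let $\mathbf x$ be a stationary point with no center at a data point. Fix $l$, and let $R$ be the distance from $x^l$ to the data. There is an affine subspace $L$ of dimension at most $\lfloor q\rfloor$ such that*
$$\operatorname{dist}(x^{l'},L)\le C_q\,\|x^{l'}-x^l\|^2/R\quad\text{for all }l',$$
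*where $C_q$ depends only on $q$.*

**Proof.** We may assume $n>J:=\lfloor q\rfloor$. Let $E$ be spanned by eigenvectors for the $J$ lowest eigenvalues of $H(x^l)$, and let $L=x^l+E$. By the trace bound, the other eigenvalues are at least $(1-q/(J+1))\,b(x^l)$.

Put $v=x^{l'}-x^l$. The claim is trivial if $\|v\|>R/2$. Otherwise, each $x$ on the segment between the two centers satisfies $\|x-a\|\ge R/2$ and $\psi(\|x-a\|)\le2^q\psi(\|x^l-a\|)$ for every data point $a$. Since $W$ vanishes at both ends, Taylor's formula and (6) give
$$\|H(x^l)v\|\le2^qq(q+4)\,b(x^l)\|v\|^2/R .$$
Projecting onto $E^\perp$ finishes the proof. ■

### 4.2 Uniform Estimates

With Section 6 in mind, we allow two choices of the pair $(\psi,r_0)$. Either $\psi=\psi_s$ and $r_0=0$, or $0<r_0\le1$ and
$$\psi(r)=\begin{cases}r^{-q},&r\ge r_0,\\ r_0^{-q}\exp\big(\tfrac q2(1-r^2/r_0^2)\big),&r\le r_0.\end{cases}\tag{8}$$
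In the second case $\kappa(r)=q\min\{1,r^2/r_0^2\}$, the map $g'$ is continuous, and (6) holds for $r\ne0,r_0$. In both cases, for $0<\|z\|\le1$ and wherever the derivatives exist,
$$1\le\psi(\|z\|)\le C[z]^{-q},\qquad\|g'(z)\|\le C[z]^{-q},\qquad\|g''(z)\|\le C[z]^{-q-1}.\tag{9}$$

In this subsection $\nu$ is $(A,D,r_0)$-diffuse with $D>q$, and $w$ is any measurable function on $B$ with
$$0\le w\le1,\qquad\nu\{w\ge c_0\}\ge\tfrac12,\qquad c_0:=\frac1{4K_q}.\tag{10}$$
We define $W,b,H$ by (2) and (7), and $T$ as before. The positive constants $c,C,\gamma,r_*$ depend only on $q,A,D$. Put $\delta=\min\{1,q,(D-q)/2\}$.

**Lemma 6** *There is $r_*\in(0,1]$ such that, if $r_0\le r_*$, the following hold for all $x,y\in B$.*

*(i) $c\le b(x)\le C$.*

*(ii) $\|H(y)-H(x)\|\le C\|y-x\|^\delta$ and $\|W(y)-W(x)-H(x)(y-x)\|\le C\|y-x\|^{1+\delta}$.*

*(iii) At most $j$ eigenvalues of $H(x)$ are smaller than $2\gamma$.*

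*(iv) The set $T(B)$ is covered by a number of balls of radius $\varepsilon$ that depends only on $\varepsilon,q,A,D$.*

**Proof.** (i) This follows from (4), (9) and (10).

(ii) Let $z=x-a$, $z'=y-a$, $t=\|y-x\|$ and $R=\min\{[z],[z']\}$. Then $R>0$ for $\nu$-almost every $a$. We claim that
$$\|g'(z')-g'(z)\|\le Ct^\delta R^{-q-\delta},\qquad\|g(z')-g(z)-g'(z)(z'-z)\|\le Ct^{1+\delta}R^{-q-\delta}.$$
If $t\le R/2$, then $\|g''\|\le CR^{-q-1}$ along the segment from $z$ to $z'$. The left sides are then at most $CtR^{-q-1}$ and $Ct^2R^{-q-1}$. If $t>R/2$, then $\|z\|,\|z'\|\le3t$, and the left sides are at most $CR^{-q}$ and $CtR^{-q}$. This proves the claim in both cases. Now integrate, using (4) with $\theta=q+\delta$.

(iii) We may assume $n>j$. Let $P$ project onto the span $E$ of eigenvectors for the $j+1$ lowest eigenvalues. It suffices to bound from below
$$\operatorname{tr}(PH(x))=\int w\,\psi\,\big(j+1-\kappa\|Pu\|^2\big)\,d\nu ,$$
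where $\psi,\kappa,u$ are evaluated at $x-a$. If $q<j+1$, this is at least $(j+1-q)b(x)$.

If $q=j+1$, the integrand is at least $w(a)\operatorname{dist}(a,x+E)^2$, because $\psi\ge1$ and $\|x-a\|\le1$. The points of $B$ within $r_*$ of $x+E$ are covered by $(3/r_*)^q$ balls of radius $2r_*$. Their mass is at most $3^q2^DAr_*^{D-q}$, which is at most $1/4$ for a suitable $r_*$. By (10), the trace is then at least $c_0r_*^2/4$.

(iv) The matrix $\int aa^Td\nu$ has trace at most one. Let $L$ be spanned by its $N$ leading eigenvectors, with $L=\mathbb R^n$ if $n\le N$. A unit vector $v\perp L$ satisfies $\int\langle v,a\rangle^2d\nu\le1/N$. Apply Hölder's inequality with exponents $1+\delta/q$ and $1+q/\delta\ge2$. Together with (4), (9) and $|\langle v,a\rangle|\le1$, it gives
$$|\langle v,T(x)\rangle|\le\frac1{b(x)}\int\psi(\|x-a\|)\,|\langle v,a\rangle|\,d\nu\le CN^{-\delta/(q+\delta)}.$$
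Choose $N$ so that the right side is at most $\varepsilon/2$, and take an $\varepsilon/2$-net of $L\cap B$. ■

**Lemma 7** *Let $r_0\le r_*$. For every finite $X\subset B$ there is a $(j,C)$-surface $\Gamma$ such that $\operatorname{dist}(x,\Gamma)\le C\|W(x)\|$ for all $x\in X$.*

**Proof.** If $j=0$, then $H\succeq2\gamma I$ on $B$, so $2\gamma\|y-x\|\le\|W(x)\|+\|W(y)\|$. Take for $\Gamma$ a point of $X$ at which $\|W\|$ is smallest.

Let $j\ge1$. By Lemma 6(ii), there is a constant $\varrho\in(0,1]$ such that
$$\|W(y)-W(x)-H(x_0)(y-x)\|\le\gamma\|y-x\|$$
whenever $x_0,x,y\in B$ are within $\varrho$ of one another. Points of $X$ with $\|x-T(x)\|>\varrho/4$ have $\|W(x)\|\ge c$. They satisfy the conclusion as soon as $\Gamma$ meets $B$, so we discard them. By Lemma 6(iv), the remaining points split into $N\le C$ sets $X_1,\dots,X_N$ of diameter at most $\varrho$. If none remain, take $\Gamma=\{0\}$.

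Fix $i$ and $x_0\in X_i$. Let $P_i$ project onto the eigenspaces of $H(x_0)$ with eigenvalues below $2\gamma$. Its rank is at most $j$. For $x,y\in X_i$ and $v=y-x$,
$$2\gamma\|v-P_iv\|\le\|H(x_0)v\|\le\gamma\|v\|+\|W(x)\|+\|W(y)\| ,$$
and therefore
$$\|v\|\le2\|P_iv\|+\gamma^{-1}\big(\|W(x)\|+\|W(y)\|\big).\tag{11}$$

Run through $X_i$ in order of increasing $\|W\|$. Retain a point $y$ if its distance to each previously retained point exceeds $4\|W(y)\|/\gamma$. Every $y\in X_i$ is then within $4\|W(y)\|/\gamma$ of the retained set $X_i'$. For two retained points, (11) gives $\|v\|\le4\|P_iv\|$. So $X_i'$ is a $4$-Lipschitz image of $P_iX_i'$.

Place an isometric copy of $P_iX_i'$ in the cube $[2i-2,2i-1]\times[0,1]^{j-1}$. Distinct cubes are at distance at least $1=\operatorname{diam}B$, so the combined map onto $\bigcup_iX_i'$ is $4$-Lipschitz. By the theorem of Kirszbraun (1934), a Lipschitz map from a subset of $\mathbb R^j$ into $\mathbb R^n$ extends to $\mathbb R^j$ with the same constant. The image of $[0,2N]^j$ is the required $(j,8N)$-surface. ■

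### 4.3 The Main Theorem

**Theorem 8** *Let $h\in\mathcal H$ have index $q<\infty$, and let $\nu$ be $(A,D)$-diffuse with $D>q$. There is a constant $C=C(q,A,D)$ with the following property. For all $n,k,\pi,s$ and every $\mathbf x\in B^k$, some $(\lceil q\rceil-1,C)$-surface $\Gamma$ satisfies*
$$\operatorname{dist}(x^l,\Gamma)\le C\,\|T(x^l)-x^l\|,\qquad l=1,\dots,k.$$
*In particular, all centers of any stationary point of $F_s$ lie on one such surface.*

**Proof.** On $B$ we have $M\le1$, so $w=1/\psi_s(M)\le1$. Lemma 3 and (4) give $\int w^{-1}d\nu\le K_q$, and Markov's inequality yields (10). Apply Lemma 7 to the set of centers, and use $\|W(x)\|=b(x)\|T(x)-x\|$ with Lemma 6(i).

For the last assertion, note that the gradient of $M(a)^2$ is bounded, locally uniformly in $\mathbf x\in\mathbb R^{nk}$, by a multiple of $1+\sum_l\|x^l-a\|^{-q}$. These functions are uniformly integrable by (4), so $F_s$ is $C^1$ and (3) holds. At a stationary point, $x^l=T(x^l)\in B$ for every $l$. ■

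For $j\ge1$, any finite set lies on some $j$-dimensional surface. The content of the theorem is that $C$ does not grow with $k$. For instance, a stationary point has only $O(\varepsilon^{-j})$ centers at mutual distance at least $\varepsilon$, and the data within $\varepsilon$ of some center have mass $O(\varepsilon^{D-j})$.

## 5. Optimality of the Dimension

We now construct data whose optimal centers fill a $j$-dimensional disc. The method is to find a potential that is maximal exactly on the disc, and then to recover the data from the optimality condition.

### 5.1 A Potential with a Flat Maximum

The construction treats $\Phi_0$ as the Newtonian kernel of a space of fractional dimension $q$. This device is borrowed from Weinstein (1953) and Caffarelli and Silvestre (2007).

**Lemma 9** *Let $1<q<n$. There are a closed $j$-dimensional disc $Y$ and a bounded function $\omega\ge0$, vanishing outside $B$ and positive on a neighborhood of $Y$, such that*
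$$V(x)=\int\Phi_0(\|x-a\|)\,\omega(a)\,da$$
*attains its maximum over $\mathbb R^n$ exactly on $Y$.*

**Proof.** A dilation replaces $\Phi_0$ by an increasing affine function of $\Phi_0$. It is therefore enough to find $\omega$ with compact support. Write $a=(a',a'')\in\mathbb R^j\times\mathbb R^{n-j}$, $y=\|a''\|$ and $\alpha=q-j\in(0,1]$. Constants in this proof depend only on $q$ and $n$.

*Step 1: prescribing a potential on $\mathbb R^j$.* Let $\Delta$ be the Laplacian in $a'$, and let $\mathcal L=\Delta+\partial_y^2+\frac{\alpha-1}{y}\partial_y$. If $\eta\in C_c^\infty(\mathbb R^j\times\mathbb R)$ is even in $y$, then
$$\int_{y>0}\Phi_0\big(\|(x'-a',y)\|\big)\,\mathcal L\eta\;y^{\alpha-1}\,da'\,dy=-c_\alpha\,\eta(x',0),\tag{12}$$
where $c_\alpha>0$ is the integral of $y^{\alpha-1}$ over the upper unit half-sphere.

To see this, let $\bar\eta(r)$ be the integral of $\theta\mapsto\eta((x',0)+r\theta)$ over that half-sphere, with the same weight. We have $y^{\alpha-1}\mathcal L\eta=\operatorname{div}(y^{\alpha-1}\nabla\eta)$. There is no flux through $y=0$, since $\partial_y\eta=O(y)$. Hence the integral of $y^{\alpha-1}\mathcal L\eta$ over the half-ball of radius $r$ about $(x',0)$ equals $r^{q-1}\bar\eta'(r)$. This quantity is $O(r^q)$ near zero and vanishes for large $r$. Integration by parts turns the left side of (12) into $\int_0^\infty\bar\eta'(r)\,dr=-\bar\eta(0)$, as required.

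Fix a smooth even function $\chi$ supported in $(-1,1)$ and equal to one near zero. For $f\in C_c^\infty(\mathbb R^j)$, take
$$\eta=\chi(y)\sum_{i=0}^ne_i\,y^{2i}(-\Delta)^if(a'),\qquad e_0=1,\quad e_i=\frac{e_{i-1}}{2i(2i+\alpha-2)}.$$
Near $y=0$ the sum telescopes under $\mathcal L$, leaving $\mathcal L\eta=-e_ny^{2n}(-\Delta)^{n+1}f$. Define on $\mathbb R^n$
$$\omega^f=-\frac{y^{q-n}\,\mathcal L\eta}{c_\alpha\,|S^{n-j-1}|},$$
where $|S^{n-j-1}|$ is the area of the unit sphere of $\mathbb R^{n-j}$. By (12) and polar coordinates in $a''$, the potential of $\omega^f$ at $(x',0)$ equals $f(x')$. Moreover, $\omega^f$ is bounded, vanishes unless $a'\in\operatorname{supp}f$ and $y<1$, and satisfies
$$|\partial_y\omega^f|\le Cy\,\|f\|_{C^{2n+2}}.\tag{13}$$

*Step 2: a long cylinder has an almost flat potential.* We use the following fact twice. The integral of a locally integrable, strictly decreasing radial function over a ball of given radius is uniquely maximized by the ball centered at the origin.

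Let $\omega_R=(4-y^2)_+$ for $\|a'\|\le R$, and $\omega_R=0$ otherwise. Its potential at $(x',0)$ is
$$v_R(x')=\int_{\|a'\|\le R}\mathcal K(x'+a')\,da',\qquad\mathcal K(z)=\int\Phi_0(\|(z,a'')\|)\,(4-\|a''\|^2)_+\,da''.$$
The kernel $\mathcal K$ is radial, strictly decreasing and locally integrable, so $v_R(x')<v_R(0)$ for $x'\ne0$. Its derivatives of order $i\ge1$ are $O(\|z\|^{2-q-i})$ at infinity. For $\|x'\|<R$,
$$\nabla v_R(x')=\int_{\|a'\|=R}\mathcal K(x'+a')\,\frac{a'}R\,dS(a').$$
Thus on $\|x'\|\le2$, the derivatives of $v_R$ of orders $2$ to $2n+2$ are $O(R^{j-q})$. Also $\nabla v_R(0)=0$.

Fix a smooth $\xi:\mathbb R^j\to[0,1]$, supported in $\|x'\|\le2$ and equal to one exactly on $\|x'\|\le1$. Put $f=\xi\cdot(v_R(0)-v_R)$. Then $\|f\|_{C^{2n+2}}=O(R^{j-q})$, which tends to zero as $R\to\infty$ because $j<q$.

*Step 3: correction.* By (13), we can choose $R>2$ so that $|\partial_y\omega^f|\le y$. Let $\omega=\omega_R+\omega^f$. For each $\|a'\|\le R$, this function decreases strictly in $y\in[0,2]$ and vanishes for $y\ge2$. It is therefore positive inside the cylinder, and $\omega(a',\cdot)$ is a positive mixture of indicators of centered balls. The fact stated in Step 2 gives $V(x',x'')<V(x',0)$ for $x''\ne0$. Finally,
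$$V(x',0)=v_R(0)-(1-\xi(x'))\big(v_R(0)-v_R(x')\big).$$
Hence $V$ is maximal exactly on $Y=\{(x',0):\|x'\|\le1\}$. ■

### 5.2 The Limit of Many Centers

For a probability measure $\mu$ on $B$ and $s\ge0$, let
$$U_{s,\mu}(a)=\int\Phi_s(\|x-a\|)\,d\mu(x),\qquad M_{s,\mu}=\Phi_s^{-1}(U_{s,\mu}),\qquad\mathcal F_s(\mu)=\int M_{s,\mu}^2\,d\nu .$$
By (1), $F_s(\mathbf x)=\mathcal F_s(\sum_l\pi_l\delta_{x^l})$. Passing to measures makes the problem convex, as in the theory of mixture likelihoods (Lindsay, 1983).

**Lemma 10** *Let $q<n$, and let $\nu$ have a density. If $s_i\to0$ and $\mu_i\to\mu$ weakly, then $\mathcal F_{s_i}(\mu_i)\to\mathcal F_0(\mu)$.*

**Proof.** On $(0,1]$ we have $0\le\Phi_s\le\Phi_0$, and $\Phi_0(\|\cdot\|)$ is integrable on the unit ball. By dominated convergence and Fubini's theorem, $U_{s_i,\mu_i}-U_{0,\mu_i}\to0$ in $L^1(B)$. Approximating $\Phi_0(\|\cdot\|)$ in $L^1$ by continuous kernels shows that $U_{0,\mu_i}\to U_{0,\mu}$ in $L^1(B)$.

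Every subsequence thus has a further subsequence along which $U_{s_i,\mu_i}\to U_{0,\mu}$ almost everywhere. By (5), the soft distances converge almost everywhere along it. They are bounded by one, and the claim follows. ■

**Theorem 11** *Take $\pi_l=1/k$ and any positive sequence $s_k\to0$. Let $\mathbf x_k\in B^k$ be a global minimizer of $F_{s_k}$, and let $\mu_k$ be the empirical distribution of its centers.*

*(i) Let $1<q<n$. There are a measure $\nu$ with bounded density and a $j$-dimensional disc $Y$ such that, for every $h\in\mathcal H$ of index $q$, the measures $\mu_k$ converge weakly to the uniform distribution on $Y$.*

*(ii) If $q=\infty$, then $\int\min_l\|x_k^l-a\|^2d\nu(a)\to0$ for every $\nu$ on $B$.*

**Proof.** Minimizers exist in $B^k$, because projecting the centers onto $B$ does not increase $F_s$.

(i) Take $Y,\omega,V$ from Lemma 9, and let $\mu^*$ be uniform on $Y$. Since $q-2<j$, the potential $U^*=U_{0,\mu^*}$ is finite and continuous. It is also strictly smaller than $\Phi_0(0+)$. So $M^*=M_{0,\mu^*}$ is continuous and positive, and
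$$d\nu=Z^{-1}(M^*)^{-q}\,\omega\,da$$
has a bounded density, where $Z$ normalizes the mass.

The function $(\Phi_0^{-1})^2$ has derivative $-2(\Phi_0^{-1})^q$, so it is strictly convex. Its tangent inequality gives, for every $\mu$,
$$\mathcal F_0(\mu)-\mathcal F_0(\mu^*)\ge-\frac2Z\int(U_{0,\mu}-U^*)\,\omega\,da=\frac2Z\Big(\max V-\int V\,d\mu\Big)\ge0.\tag{14}$$

Suppose that equality holds throughout. Then $\mu$ is carried by $Y$, and $U_{0,\mu}=U^*$ almost everywhere near $Y$. Both potentials are real analytic on the connected set $\mathbb R^n\setminus Y$, so they agree almost everywhere on $\mathbb R^n$. Away from the origin, the Fourier transform of $\Phi_0(\|\cdot\|)$ is a nonzero multiple of $\|\cdot\|^{q-2-n}$. Hence $\mu$ and $\mu^*$ have the same Fourier transform, and $\mu^*$ is the unique minimizer of $\mathcal F_0$.

Choose equally weighted $k$-point measures $\mu_k'$ on $Y$ converging to $\mu^*$. We have $\mathcal F_{s_k}(\mu_k)\le\mathcal F_{s_k}(\mu_k')$. By Lemma 10, every weak limit point of $(\mu_k)$ minimizes $\mathcal F_0$, and so equals $\mu^*$.

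(ii) Take an $\varepsilon$-net of $B$ with $N$ points, where $\varepsilon<1$. For $k\ge N$, place the centers on the net so that each net point receives weight at least $1/(2N)$. Then $M(a)$ is at most the soft distance formed from the two values $\varepsilon$ and $1$ with weights $1/(2N)$ and $1-1/(2N)$. By Proposition 4, this tends to $\varepsilon$. Hence $\min F_{s_k}\to0$, and it remains to note that $\min_l\|x^l-a\|\le M(a)$. ■

A cover by $O(\varepsilon^{1-j})$ balls, uniform in $k$, would pass to the weak limit, and the disc admits no such cover. So the dimension in Theorem 8 cannot be lowered for any $h$ with $j\ge1$. For power means, $F_s$ does not depend on $s$, and no annealing is involved.

**Remark 12** For integer $q\ge2$, the hypothesis $D>q$ cannot be relaxed to $D\ge q$. Take the power mean of index $q$ in dimension $n=q$, and let $\omega$ be the indicator of $\{1/4\le\|a\|\le1/2\}$. By Newton's shell theorem, $V$ is constant and maximal in the hole. Let $\mu^*$ represent *any* configuration in $B(0,1/8)$. Then $1/8\le M^*\le1$ on the shell, and (14) makes this configuration globally optimal for a density bounded in terms of $q$ alone.

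## 6. Fuzzy k-Means on Finite Data

On finite data, a single observation can hold a center away from the surface. We determine when this happens for fuzzy k-means with fuzzifier $\beta>1$. Here $h(t)=(-t)^{1/(1-\beta)}$, $\pi_l=1/k$ and $q=2\beta/(\beta-1)$. With $\sigma=q-2$,
$$M(a)^{-\sigma}=\frac1k\sum_l\|x^l-a\|^{-\sigma},\qquad w=M^q .$$
In particular, $M(a)\le k^{1/\sigma}\|x^l-a\|$. So $M(a)^2$ is differentiable with zero gradient when a center equals $a$, and (3) holds with such data points omitted. For $\mathbf x\in B^k$, the same inequality bounds the pull of one data point on one center:
$$w(a)\|x^l-a\|^{1-q}\le k^{(q-1)/\sigma}=k^{(\beta+1)/2}.\tag{15}$$

**Proposition 13** *Let $\nu$ be finitely supported and $(A,D,r_0)$-diffuse, with $D>q$. The centers of every stationary point in $B^k$ lie within $Cr_0^Dk^{(\beta+1)/2}$ of a $(j,C)$-surface, where $C=C(q,A,D)$.*

**Proof.** Put $\zeta=Ar_0^Dk^{(\beta+1)/2}$. The claim is trivial if $\zeta>1/4$ or $r_0>r_*$. Otherwise, use the truncated profile (8) with the original weights $w=M^q\le1$.

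The data within $r_0$ of some center have mass at most $kAr_0^D\le1/4$. At every other data point, Lemma 3(ii) gives $1/w(a)\le k^{-1}\sum_l[x^l-a]^{-q}$. Thus (4) and Markov's inequality yield (10).

The truncated profile lies between $0$ and $r^{-q}$, and equals $r^{-q}$ for $r\ge r_0$. By stationarity and (15), the truncated field satisfies $\|W(x^l)\|\le\zeta$. Now apply Lemma 7. ■

**Theorem 14** *Let $\nu$ be $(A,D)$-diffuse with $D>q$. Apply fuzzy k-means to $m$ independent samples $a^1,\dots,a^m$ from $\nu$, and put $\Lambda=k^{(\beta+1)/2}/m$. Let $m\to\infty$.*

*(i) With probability tending to one, for every $k$, the centers of every stationary point in $B^k$ lie within $C\Lambda$ of a $(j,C)$-surface. Here $C=C(q,A,D,n)$.*

*(ii) Let $k=k(m)\le m/2$ satisfy $\Lambda\to\infty$. Then one can choose local minimizers such that the empirical distribution of their centers converges weakly to $\nu$, in probability.*

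**Proof.** (i) Let $D'=(q+D)/2$ and $r_0=m^{-1/D'}$. For each dyadic $r\in[r_0,1]$, take an $r$-net of $B$ with at most $(2/r)^n$ points, and put $t=mr^{D'}\ge1$. The number of samples within $2r$ of a given net point is binomial, with mean at most $2^DAr^{D-D'}t$.

Let $N=\max\{e^22^DA,\ (n+1)/(D-D')\}$. By Chernoff's bound, this number exceeds $Nt$ with probability at most
$$(e^{-1}r^{D-D'})^{Nt}\le e^{-t}r^{n+1}.$$
The total failure probability is at most $2^n\sum_r r\exp(-mr^{D'})$, which tends to zero by dominated convergence.

The intersection of $B$ with any ball of radius $r'\in[r_0,1]$ lies in one of the balls just considered, with $r<2r'$. So the empirical measure is $(2^{D'}N,D',r_0)$-diffuse with probability tending to one. Proposition 13 applies, with $r_0^{D'}=1/m$.

(ii) Now let $t=\Lambda^{1/(\beta+2)}$. Call an index $i\le2k$ *good* if
$$\frac1m\sum_{i'\le m,\ i'\ne i}\|a^i-a^{i'}\|^{1-q}\le t\qquad\text{and}\qquad\frac1k\sum_{i'\le2k,\ i'\ne i}\|a^i-a^{i'}\|^{-\sigma}\le t .$$
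By (4) and Markov's inequality, each index is bad with probability $O(1/t)$. The number of bad indices is therefore $o(k)$ in probability. With probability tending to one there are at least $k$ good samples; let $y^1,\dots,y^k$ be the first $k$.

Put $r=k^{-1/\sigma}$, so that $r^{1-q}=m\Lambda$. By the first condition, every other sample is at distance at least $r(\Lambda/t)^{1/(q-1)}$ from $y^l$. For large $m$ this exceeds $2r$. Hence $\|x-a^i\|\ge\|y^l-a^i\|/2$ whenever $x\in B(y^l,r)$ and $a^i\ne y^l$.

Let $\mathbf x$ minimize the empirical objective over $\prod_lB(y^l,r)$, and suppose that $\|x^l-y^l\|=r$ for some $l$. The second condition gives $M(y^l)^{-\sigma}\le1+2^\sigma t$. Since $q/\sigma=\beta$, this means $w(y^l)\ge(1+2^\sigma t)^{-\beta}$. At every sample, $w\le2^q$. Separating the contribution of $y^l$ from the others, we obtain
$$\Big\langle W(x^l),\frac{x^l-y^l}r\Big\rangle\ge\Lambda(1+2^\sigma t)^{-\beta}-2^{2q-1}t .$$
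The right side is positive for large $m$, because $\Lambda=t^{\beta+2}$. Moving $x^l$ toward $y^l$ then lowers the objective, a contradiction. So $\mathbf x$ is interior to the product of balls and is an unconstrained local minimizer.

Its centers are within $r\to0$ of the points $y^l$. These points coincide with $a^1,\dots,a^k$ apart from $o(k)$ of them, in probability. The law of large numbers finishes the proof. ■

The measure $\nu$ gives mass $O(\varepsilon^{D-j})$ to the $\varepsilon$-neighborhood of any $(j,C)$-surface. So the local minimizers in (ii) do not approach such surfaces, and the threshold $k\asymp m^{2/(\beta+1)}$ has the exact order.

## 7. Consequences for Known Center-Based Algorithms

Theorems 8 and 11 give the following values. The last column is the largest dimension that the centers can occupy on data that are diffuse with $D>q$.

| Method | $h(t)$ | Index $q$ | Dimension |
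|---|---|---|---|
| Square-root mean | $-\sqrt{-t}$ | $1$ | $0$ |
| Geometric mean | $-\log(-t)$ | $2$ | $1$ |
| k-harmonic means | $-1/t$ | $4$ | $3$ |
| Fuzzy k-means | $(-t)^{1/(1-\beta)}$ | $2\beta/(\beta-1)$ | $1+\lceil2/(\beta-1)\rceil$ |
| Power k-means at fixed $p<0$ | $(-t)^p$ | $2-2p$ | $1+\lceil-2p\rceil$ |

The customary fuzzifier $\beta=2$ gives k-harmonic means. Five-dimensional noise is then enough to confine the centers to three dimensions in any ambient space, and the threshold for samples is $k\asymp m^{2/3}$. By Remark 12, the same method can fill a four-dimensional ball when the data live in $\mathbb R^4$.

The geometric-mean model proposed by Teboulle (2007, Example 11) places all its centers on a curve whose length is bounded independently of $k$. The shifted generators of his Example 12 have the same index as their unshifted versions, so no schedule for $s$ lifts their restriction.

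Deterministic annealing has $h(t)=e^t$ and $q=\infty$. More generally, annealing recovers the support of every bounded data distribution, in every dimension, if and only if $G_h^\infty$ is the maximum function.

## 8. Concluding Remarks

The asymptotic nonlinear mean sets an exact limit on the dimension of the set of centers. For diffuse data, neither more centers, nor different weights, nor better initialization, nor a smaller smoothing parameter can exceed it.

The results have limits. The constant in Theorem 8 comes from a covering argument and is large, so the theorem concerns the regime of many centers; Proposition 5 is the statement suited to small $k$. The density in Theorem 11 is specially constructed, and typical data may give a smaller dimension. We have shown that $D>q$ is necessary only for integer $q\ge2$. Finally, we have treated only the squared Euclidean distance, and the corresponding index for Bregman and $\varphi$-divergences remains to be found.
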